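# Secure distributed optimal coordination of a class of nonlinear cyber-physical systems with sensors, commands and links attacked less than half of the time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers distributed optimal coordination (DOC) of uncertain strict-feedback systems with convex costs over a connected undirected graph. The secure DOC theorem of An and Yang allows arbitrary attacks on the uplink from each plant to its decision-making agent and trusts every other channel. Here an omniscient attacker may also overwrite each plant's only sensor, each command downlink and each inter-agent link, for a fraction $\rho<1/2$ of the time plus a bounded burst. Neither these limits nor a bound on the plant parameters is known. Using a common clock, we construct a scheme in which attack-free subsystems are never flagged, flagged subsystems converge to their secure states, and the others converge to a minimizer of the sum of their costs, assumed to exist. Sensor attacks are tolerated for globally Lipschitz plants and for noise-free analytic plants without finite escape. Other smooth noise-free plants are covered if their state measurement is trusted and their input gain is known. In the Lipschitz case, noise of known size $\varepsilon$ leaves an ultimate error $O(\varepsilon)$. We also show that the problem is in general unsolvable at $\rho=1/2$. The scheme solves nonconvex feasibility problems, and computational efficiency is not claimed.

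*Key words:* Cyber-physical systems, distributed optimization, attack diagnosis, sensor attacks, adaptive control.

## 1 Introduction

A cyber-physical system (CPS) closes its feedback loops through sensors and communication channels, and an adversary may falsify any of them. In distributed optimal coordination (DOC), several plants must bring their outputs to a common minimizer of a sum of private costs. Without attacks, this is well understood for broad classes of uncertain nonlinear plants. A distributed optimizer generates references and local controllers track them [2,3].

An and Yang [1] formulated secure DOC for parametric strict-feedback plants. Their main theorem [1, Theorem 4] states that subsystems with detected attacks converge to preset secure states, while the others converge to the optimum of their own team. Only the uplink from a plant to its decision-making agent is attacked, and the local controller reads the true state. Attacks on the commands and on inter-agent communication are explicitly left open. The theorem also assumes known bounds on the unknown quantities and connectivity of the unflagged agents.

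Other work limits the attack in different ways. Secure estimation handles arbitrary corruption of a minority of redundant sensors of a known linear [4] or nonlinear [5,6] plant. Errors that are sparse in time are treated for known linear plants in [7], and by set-membership estimation with outliers in [8]. Adaptive resilient control [9] assumes attacks with a bounded parametric structure. The data-driven method of [10] addresses poisoning of an unprotected part of the outputs. Limits on attack duration are standard for denial of service [11], also in DOC [12], but there the receiver knows which data are missing. We know of no result that regulates an uncertain nonlinear plant exactly when its only sensor gives arbitrary false values, at unknown times, for any fraction of the time below one half.

This paper makes three contributions.

The first is such a regulation result (Theorem 1). It holds for globally Lipschitz plants, with an ultimate error proportional to the noise level, and for noise-free analytic plants without finite escape. The controller uses the corrupted output alone. It needs no excitation and no knowledge of the control direction, the parameter bounds or the attack limits.

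The second is a secure DOC theorem (Theorem 3) for these plants, and for smooth noise-free plants with trusted state and known input gain, as in [1]. Uplink attacks remain unrestricted. The downlinks and all inter-agent links may be attacked less than half of the time. The prior bounds and the connectivity condition of [1, Assumptions 3 and 4] are removed, and the costs may be nonsmooth. The price is a common clock and heavier computation.

The third is a set of converses (Theorem 4). The constant $1/2$ cannot be reached for sensors, for downlinks, or for the link of a two-agent network. Sensor attacks cannot be tolerated for all smooth plants.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. For a block vector $x=\mathrm{vec}(x_1,\dots,x_n)$, let $\bar x_i=\mathrm{vec}(x_1,\dots,x_i)$. For convex $g$, let $\mathrm{prox}_g(a)=\arg\min_s\{g(s)+\frac12\|s-a\|^2\}$. The median of a measurable scalar function $f$ on an interval $I$ is $\inf\{\alpha:|\{t\in I:f(t)\le\alpha\}|\ge|I|/2\}$. Vector medians are taken componentwise.

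The pair $(A,B)$ describes a chain of $n$ integrators in $\mathbb R^m$. We fix $K_0$ such that $A_0=A+BK_0$ is Hurwitz, and $\Pi\succ0$ with $\Pi A_0+A_0^T\Pi=-I$.

### 2.2 Graph theory

The agents are the vertices of an undirected graph $\mathcal G$, with neighbor sets $\mathbf N_j$. Give each edge the weight $w_{ji}=1/(2+2\max\{\deg i,\deg j\})$. Let $\mathcal L$ be the weighted Laplacian and $L=\mathcal L\otimes I_m$. Then $\|L\|<1$. If $\mathcal G$ is connected, the kernel of $L$ consists of the vectors with equal blocks, and its range consists of those whose blocks sum to zero.

## 3 DOC architecture

Subsystem $j\in\{1,\dots,N\}$ has a plant, a local controller $\mathcal K^{(j)}$ and a decision-making agent $\mathcal D^{(j)}$. The agent contains an optimizer $\mathcal O^{(j)}$ and a monitor $\mathcal M^{(j)}$, and it alone knows the cost $g^{(j)}$. We omit $j$ when discussing one subsystem. The plant is

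$$
\begin{aligned}
\dot x_i&=x_{i+1}+\varphi_i(\bar x_i)\theta+d_i,\qquad i<n,\\
\dot x_n&=\beta u+\varphi_n(x)\theta+d_n,
\end{aligned}\tag{1}
$$

where $x_i,u\in\mathbb R^m$ and the matrix functions $\varphi_i$ are known. The initial state and the constant parameter $\vartheta=(\theta,\beta)$ are unknown, and $\beta$ is invertible. The known set $\mathcal P$ of admissible parameters need not be bounded. We abbreviate (1) as $\dot x=F(x,u,\vartheta)+d$ and put $\|\vartheta\|=\|\theta\|+\|\beta\|$.

There are four kinds of channels:

$$
\begin{array}{ll}
\text{sensor, from the plant to }\mathcal K:&\xi=x_1+\nu+a_s,\\
\text{uplink, from }\mathcal K\text{ to }\mathcal D:&y=\xi+a_u,\\
\text{downlink, from }\mathcal D\text{ to }\mathcal K:&\text{command}+a_d,\\
\text{link, from }\mathcal D^{(i)}\text{ to }\mathcal D^{(j)}:&\text{message}+a_{ij}.
\end{array}\tag{2}
$$

The disturbance and noise are measurable, with $\|d(t)\|,\|\nu(t)\|\le\varepsilon$ for a known $\varepsilon\ge0$. The attacks are measurable signals of any size and may depend on everything in the system. As in [1], the agents and controllers execute their algorithms faithfully, and the actuators are not attacked.

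Monitor $j$ raises an alarm at a time $T_d^{(j)}\le\infty$. Let $\mathbf N_A=\{j:T_d^{(j)}<\infty\}$, and let $\mathbf N_H$ be its complement.

**Objective of this paper.** Design the agents and controllers to achieve the following, with constants $C_j$ independent of the initial states and the attack amplitudes.

1) **Isolation.** A subsystem whose own sensor, uplink and downlink are never attacked belongs to $\mathbf N_H$.

2) **Optimality.** There is a solution $y^\star$ of
$$
\min_{s\in\mathbb R^m}\ \sum_{j\in\mathbf N_H}g^{(j)}(s)\tag{3}
$$
such that $\limsup_{t\to\infty}\|x_1^{(j)}(t)-y^\star\|\le C_j\varepsilon_j$ for all $j\in\mathbf N_H$.

3) **Security.** For $j\in\mathbf N_A$, $\limsup_{t\to\infty}\|x_1^{(j)}(t)-y_s^{(j)}\|\le C_j\varepsilon_j$, where $y_s^{(j)}$ is a preset secure state. All plant states, inputs, controller estimates and optimizer states are bounded.

For $\varepsilon_j=0$, these requirements mean exact convergence of the true outputs.

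**Assumption 1.** Each $g^{(j)}:\mathbb R^m\to\mathbb R$ is convex, and the minimum in (3) is attained.

**Assumption 2.** The graph $\mathcal G$ is connected, and all modules share a clock.

**Assumption 3.** Each subsystem is of one of the following types, known to its designer.

- **Type L.** The $\varphi_i$ are globally Lipschitz with constant $L_\varphi$.
- **Type A.** The $\varphi_i$ are real analytic, $\varepsilon=0$, and $\mathcal P$ is open. For every parameter in $\mathcal P$, every initial state and every piecewise continuous input, the solution of (1) exists for all $t\ge0$.
- **Type T.** The $\varphi_i$ are smooth, $\varepsilon=0$, and $\beta$ is known. The sensors are trusted: $a_s=0$ and $\mathcal K$ reads the whole state $x$.

**Assumption 4.** There are unknown constants $\kappa\ge0$ and $\rho\in[0,1/2)$ such that, for each sensor, downlink and link separately, the set $S$ of times at which its attack is nonzero satisfies
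$$
|S\cap J|\le\kappa+\rho|J|\quad\text{for every bounded interval }J.\tag{4}
$$
The uplink attacks are unrestricted.

**Remark 1.** The setting of [1] is the case in which all subsystems are of type T and only uplinks are attacked. Inequality (4) is the duration condition of [11], applied here to false data. Different channels may be attacked at different times, so there may be no instant at which all of them are truthful.

## 4 Basic DOC under adversarial environment

This section designs $\mathcal O^{(j)}$ and $\mathcal K^{(j)}$. As in [2,3], the optimizer does not use the plant output. The uplink serves only for diagnosis.

### 4.1 DOC control algorithm

**Communication.** Let $t_\ell=\ell(\ell+1)/2$. Slot $\ell\ge1$ is the interval $[t_{\ell-1},t_\ell)$, of length $\ell$. On each link and downlink, the sender holds one value throughout a slot. The receiver decodes it as the median of the received signal on that slot.

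**Optimizer.** We use the primal-dual iteration of [13], started from any $s_0,v_0$. Iteration $k$ occupies two slots. Agent $j$ sends $v_k^{(j)}$ in the first and $\sigma_k^{(j)}=2s_{k+1}^{(j)}-s_k^{(j)}$ in the second. With hats denoting decoded values, it computes

$$
s_{k+1}^{(j)}=\mathrm{prox}_{g_k^{(j)}}\Big(s_k^{(j)}-\sum_{i\in\mathbf N_j}w_{ji}\big(v_k^{(j)}-\hat v_k^{(i)}\big)\Big),\tag{5}
$$
$$
v_{k+1}^{(j)}=v_k^{(j)}+\sum_{i\in\mathbf N_j}w_{ji}\big(\sigma_k^{(j)}-\hat\sigma_k^{(i)}\big).\tag{6}
$$

Before an alarm, $g_k^{(j)}=g^{(j)}$ and the command in each slot is the latest $s_k^{(j)}$. The controller's reference $r(t)$ is the command decoded from the preceding slot, with $r=0$ in the first slot.

**Controller of type L.** For a parameter $\vartheta$ and a constant $r$, define the equilibrium $(x^e,u^e)(\vartheta,r)$ by
$$
x_1^e=r,\qquad x_{i+1}^e=-\varphi_i(\bar x_i^e)\theta,\qquad u^e=-\beta^{-1}\varphi_n(x^e)\theta.\tag{7}
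$$
For an integer $q\ge1$, let $\mathcal Q_q=\{\vartheta:\|\theta\|,\|\beta\|,\|\beta^{-1}\|\le q\}$. This set is compact. We use the standard high-gain feedback for triangular systems [15]:
$$
\begin{gathered}
\lambda_q=1+2\|\Pi\|(1+\sqrt n\,L_\varphi q),\\
D_q=\mathrm{diag}(I,\lambda_q^{-1}I,\dots,\lambda_q^{1-n}I),\qquad K_q=\lambda_q^nK_0D_q.
\end{gathered}\tag{8}
$$

A *$q$-fit at time $k$* is a pair $(\vartheta',\hat x)$, with $\vartheta'\in\mathcal Q_q$ and $\hat x$ absolutely continuous on $[0,k]$, such that
$$
\begin{gathered}
\|\dot{\hat x}-F(\hat x,u,\vartheta')\|\le\varepsilon\quad\text{a.e. on }[0,k],\\
|\{t\in J:\|\xi(t)-\hat x_1(t)\|>\varepsilon\}|\le(q-1)/2
\end{gathered}\tag{9}
$$
for every interval $J\subset[0,k]$ of length $q$. Let $\Theta_k(q)$ be the set of parameters of such fits. It is nonempty for $q>k$, and $\Theta_{k+1}(q)\subset\Theta_k(q)$.

Start with $q_0=1$, $\vartheta_0=(0,I)$ and $\hat x^0(0)=0$. At each integer time $k\ge1$, let $q_k$ be the least $q\ge q_{k-1}$ with $\Theta_k(q)\ne\emptyset$. Choose a $q_k$-fit $(\vartheta_k,\hat x^k)$ with
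$$
\|\vartheta_k-\vartheta_{k-1}\|\le\mathrm{dist}\big(\vartheta_{k-1},\Theta_k(q_k)\big)+1/k.\tag{10}
$$
Put $(x_k^e,u_k^e)=(x^e,u^e)(\vartheta_k,r(k))$. During the next unit of time, extend $\hat x^k$ and generate the input by
$$
\dot{\hat x}^k=F(\hat x^k,u,\vartheta_k),\qquad u=u_k^e+\beta_k^{-1}K_{q_k}(\hat x^k-x_k^e).\tag{11}
$$

**Controller of type A.** Let $Y_i(x,\vartheta)$ be the $(i-1)$th derivative of $x_1$ along (1). By induction, $Y_i-x_i$ is an analytic function of $(\bar x_{i-1},\vartheta)$. Hence $x\mapsto Y(x,\vartheta)$ is a global analytic diffeomorphism, and
$$
\dot Y=AY+B\big(\beta u+f(x,\vartheta)\big)\tag{12}
$$
with $f$ known and analytic.

A *hypothesis* is a pair $h=(\vartheta',x_0)\in U:=\mathcal P\times\mathbb R^{nm}$. Let $\hat x(t;h)$ be its trajectory under the applied input. Fix increasing nonempty compact sets $U_q$ with union $U$. Call $h$ *$q$-consistent at $t_\ell$* if $h\in U_q$ and $\hat x_1(\cdot;h)=\xi$ on more than half of each slot with index in $[q,\ell]$.

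Start with $q=1$ and any $h\in U_1$. At each $t_\ell$, keep $(q,h)$ if $h$ is still $q$-consistent. Otherwise pass to the least $q'\ge q$ that has a consistent hypothesis, and choose one. With $\hat x=\hat x(t;h)$ and $\bar r=\mathrm{vec}(r,0,\dots,0)$, apply
$$
u=\beta'^{-1}\big[K_0\big(Y(\hat x,\vartheta')-\bar r\big)-f(\hat x,\vartheta')\big].\tag{13}
$$
All choices in both controllers follow fixed deterministic rules.

**Controller of type T.** This is the adaptive backstepping of [16]. Let $(d/dt+1)^ny_r=r$ with zero initial data. Put $\alpha_0=y_r$, $z_0=0$, $z_i=x_i-\alpha_{i-1}$ and $x_{n+1}=\beta u$. Recursively, $\dot z_i=x_{i+1}+f_i+W_i\theta$. Here $f_i$ and $W_i$ are known smooth functions of $\bar x_i$, of $\hat\theta_1,\dots,\hat\theta_{i-1}$, and of $y_r$ and its first $i$ derivatives. With $\hat\theta_i(0)=0$, set
$$
\alpha_i=-z_{i-1}-z_i-f_i-W_i\hat\theta_i,\qquad\dot{\hat\theta}_i=W_i^Tz_i,\qquad u=\beta^{-1}\alpha_n.\tag{14}
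$$

### 4.2 Convergence analysis

The first lemma says that a triangular system is observable from any set of times of measure one. Its proof, in Appendix I, combines the high-gain scaling of [17] with a Remez-type interpolation argument.

**Lemma 1.** Let $n\ge1$, $\Lambda\ge0$ and $H\ge1$. There is $C_1=C_1(n,\Lambda,H)$ with the following property. Let $e=\mathrm{vec}(e_1,\dots,e_n)$ be absolutely continuous on a compact interval $J$ of length $H$, and put $e_{n+1}=0$. Suppose that, for some $\eta\ge0$,
$$
\begin{gathered}
\|\dot e_i-e_{i+1}\|\le\Lambda\|\bar e_i\|+\eta\quad\text{a.e.},\quad i=1,\dots,n,\\
|\{t\in J:\|e_1(t)\|\le\eta\}|\ge1.
\end{gathered}\tag{15}
$$
Then $\max_J\|e\|\le C_1\eta$.

The physical layer is described by the next theorem, proved in Appendices II and III.

**Theorem 1.** Let a subsystem satisfy Assumption 3, and let its sensor attack satisfy (4) with $\rho<1/2$. Suppose that $r(t)$ is constant on each slot and converges to $r_\infty$. Then $x$, $u$ and the controller estimates exist for all time and are bounded, and
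$$
\limsup_{t\to\infty}\|x_1(t)-r_\infty\|\le C\varepsilon.
$$
For type L, the constant $C$ depends only on $n$, $m$, $K_0$, $L_\varphi$ and any integer $q^*$ such that
$$
\vartheta\in\mathcal Q_{q^*},\qquad q^*\ge\frac{2\kappa+1}{1-2\rho}.\tag{16}
$$

**Remark 2.** Moving to a nearest unfalsified parameter, as in (10), is taken from consistent model chasing [18]; see also [19]. Allowing a fit to discard some data is the idea of [8]. The controllers of [18,19] observe the state, whereas here neither the state nor any particular output value can be trusted. The proof therefore compares successive fits with each other to show that the model settles. It uses the truthful readings again only at the end, to transfer this conclusion to the plant. The estimate $\vartheta_k$ need not approach $\vartheta$.

The cyber layer is described by the following lemma.

**Lemma 2.** Let Assumptions 1, 2 and 4 hold. Suppose that, for all large $k$, $g_k^{(j)}=g^{(j)}$ for $j\in\mathbf N_H$ and $g_k^{(j)}=0$ otherwise. Then all but finitely many messages and commands are decoded correctly. Moreover, $v_k$ converges, and all $s_k^{(j)}$ converge to one solution $y^\star$ of (3).

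**Proof.** For large $\ell$ we have $\kappa+\rho\ell<\ell/2$, so every median equals the transmitted value. Earlier medians are finite. It thus suffices to study the error-free iteration from an arbitrary state, for which we follow [14].

Put $g(s)=\sum_{j\in\mathbf N_H}g^{(j)}(s^{(j)})$, $\omega=(s,v)$ and
$$
M(\omega)=(\partial g(s)+Lv)\times\{-Ls\},\qquad P=\begin{bmatrix}I&-L\\-L&I\end{bmatrix}\succ0.
$$
The map $M$ is monotone and has a closed graph. At a zero of $M$, the blocks of $s$ are equal and some local subgradients sum to zero, so the common block solves (3). Conversely, at a solution of (3) there are local subgradients with zero sum. Their stack lies in the range of $L$, so $M$ has a zero.

Equations (5) and (6) say that $P(\omega_k-\omega_{k+1})\in M(\omega_{k+1})$. By monotonicity, every zero $\omega^*$ satisfies
$$
\|\omega_{k+1}-\omega^*\|_P^2\le\|\omega_k-\omega^*\|_P^2-\|\omega_{k+1}-\omega_k\|_P^2.
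$$
Hence $\omega_k$ is bounded and its increments tend to zero. Every cluster point is therefore a zero of $M$. Taking a cluster point as $\omega^*$ proves convergence. ∎

## 5 Distributed attack detection and isolation

### 5.1 Design of the monitor

The monitor knows the commands its agent has issued and the uplink signal $y$. A *clean run* is a trajectory of the plant and its controller under those commands with $a_s=a_u=a_d=0$. Its parameter in $\mathcal P$, initial state, disturbance and noise may be any admissible ones. Define
$$
T_d=\min\{k\in\{1,2,\dots\}:\text{no clean run has }\xi=y\text{ on }[0,k]\},\tag{17}
$$
with $\min\emptyset=\infty$. For types L and A, the monitor first recomputes the input that $\mathcal K$ would generate from the reading $y$. It then tests whether an admissible plant can produce $y$ under that input.

### 5.2 Detectability analysis

**Theorem 2.** Under Assumptions 3 and 4, the monitor (17) has the following properties.

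a) **Isolability.** If the subsystem's own sensor, uplink and downlink are never attacked, then $T_d=\infty$, whatever happens elsewhere.

b) **Sensitivity.** Suppose another deterministic causal monitor uses the same data and never alarms in a clean run. If it alarms at time $t$, then $T_d\le t+1$.

c) **Undetected attacks.** Suppose in addition that the subsystem is of type L, $\varepsilon=0$, $\mathcal P$ is compact, and the issued commands converge. If $T_d=\infty$, then $y(t)-x_1(t)\to0$.

**Proof.** a) The actual trajectory is a clean run.

b) If $T_d>t+1$, the data on $[0,t]$ are those of a clean run, so the other monitor is silent there.

c) Let $\tilde u$ be the recomputed input. Let $Z_k$ be the set of $(\vartheta',x_0)\in\mathcal P\times\mathbb R^{nm}$ whose output under $\tilde u$ equals $y$ on $[0,k]$. These sets are nonempty, closed and decreasing.

They are also bounded. Indeed, apply Lemma 1 on $[0,1]$ to the difference of the solutions starting at $x_0$ and at $0$, with the same parameter $\vartheta'$. Its first block is bounded uniformly over $Z_1$, since $y$ is continuous and $\mathcal P$ is compact.

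The $Z_k$ thus have a common point, and $y$ is the output of a clean run on $[0,\infty)$. By Theorem 1, $y$ tends to the limit of the commands. By (4), the actual decoded commands have the same limit, so Theorem 1 gives this limit for $x_1$ too. ∎

Part c) is the only statement that needs a parameter bound, and it is not used below.

## 6 Secure countermeasure and its limits

After its alarm, agent $j$ continues to execute (5) and (6), but uses
$$
g_k^{(j)}=0,\qquad\text{command}=y_s^{(j)}\tag{18}
$$
in all later iterations and slots. It thus remains a relay. The main result is as follows.

**Theorem 3.** Under Assumptions 1–4, the scheme (5)–(14), (17), (18) achieves objectives 1)–3) for all initial states, all admissible parameters and all uplink attacks. For type L, $C_j$ is the constant of Theorem 1. In particular, if all $\varepsilon_j=0$, there is a solution $y^\star$ of (3) such that
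$$
\lim_{t\to\infty}x_1^{(j)}(t)=
\begin{cases}y^\star,&j\in\mathbf N_H,\\ y_s^{(j)},&j\in\mathbf N_A.\end{cases}
$$
Objectives 2) and 3) also hold if (17) is replaced by any other rule for choosing the alarm times.

**Proof.** Objective 1) is Theorem 2a). Each agent alarms at most once, so the costs used in (5) are eventually those of Lemma 2. Hence the optimizer states converge.

The issued commands tend to $y^\star$ for $j\in\mathbf N_H$ and eventually equal $y_s^{(j)}$ for $j\in\mathbf N_A$. Only finitely many are decoded wrongly, so the references $r^{(j)}(t)$ have the same limits. Theorem 1, applied to each subsystem, gives 2) and 3). This argument does not use the form of the alarm rule. ∎

**Remark 3.** In the setting of Remark 1, Theorem 3 gives the convergence conclusions of [1, Theorem 4], with bounded signals. It requires neither parameter bounds nor connectivity of the subgraph induced by $\mathbf N_H$. Its last sentence also allows alarms to be reported without being acted upon. All $N$ plants then approach a minimizer of the full sum, if one exists, even when every subsystem is attacked.

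For the converses, a *scheme* is any collection of deterministic causal agents and controllers that communicate through (2). It *solves the problem* if, for all admissible costs, parameters, initial states and causal attack strategies, the closed loop has a unique global trajectory and objectives 1)–3) hold. The first three arguments below are time-domain versions of the usual indistinguishability argument for sensor attacks [4].

**Theorem 4.** Let all $\varepsilon_j=0$. No scheme solves the problem in any of the following cases, even if all channels not mentioned are secure.

a) One subsystem admits $\theta=0$, and its sensor may be attacked with $(\kappa,\rho)=(1,1/2)$.

b) One subsystem has an unrestricted uplink attack, and its downlink may be attacked with $(\kappa,\rho)=(1,1/2)$.

c) $N=2$, and the link from agent 1 to agent 2 may be attacked with $(\kappa,\rho)=(1,1/2)$.

d) One plant is $\dot x=u+(1+x^2)^{\gamma/2}$ with $\gamma>1$, and its sensor may be attacked with $(\kappa,\rho)=(1,0)$.

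**Proof.** Let $O=\bigcup_{k\ge0}[2k,2k+1)$ and let $b$ be a unit vector. Both $O$ and its complement $O^c$ satisfy (4) with $(\kappa,\rho)=(1,1/2)$.

a) Take $\theta=0$, all costs equal to $\|s\|^2$, and $a_s=b\mathbf 1_O$. Replacing $x_1$ by $x_1+b$ and $a_s$ by $-b\mathbf 1_{O^c}$ gives another trajectory with the same readings, inputs and alarms. Both outputs must tend to the same point, which is $0$ or $y_s$. But they differ by $b$.

b) Consider two attack-free runs with the same plants and initial states. In run $i\in\{0,1\}$, every cost is $\|s-ib\|^2$. Let $c_i$ and $y_i$ be the downlink and uplink signals of the chosen subsystem.

Now attack run $i$ by replaying $y_i$ on the uplink, and by delivering $c_0$ on $O$ and $c_1$ on $O^c$ on the downlink. The agents see no change. They issue $c_i$ and raise no alarm, so the downlink attack is admissible. The controller receives the same command signal in both cases. Its plant's output would have to converge to both $0$ and $b$.

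c) Let $g^{(2)}(s)=\|s\|^2$, and let $g^{(1)}(s)$ be either $\|s\|^2$ or $\|s-2b\|^2$. The minimizers are $0$ and $b$. The attacker simulates subsystem 1 with the other cost and feeds this copy the messages of agent 2. It delivers the messages of the first version on $O$ and those of the second on $O^c$. Subsystem 2 then behaves identically in both cases. Objective 1) forbids alarms, so its output would need two different limits.

d) Replay on $[0,1]$ the reading of an attack-free run with $x(0)=0$. The input on $[0,1]$ is then independent of the true initial state. Put $R=\max_{t\le1}|\int_0^tu|$ and $\chi=x-\int_0^tu-R$. While $\chi>0$, we have $\dot\chi\ge\chi^\gamma$. For large $x(0)$ the solution escapes before time $1$. ∎

Part d) shows that the Lipschitz condition in type L cannot be replaced by growth of any order $\gamma>1$. It also shows that the exclusion of finite escape cannot be deleted from type A.

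## 7 Illustrative example

The outcomes below are deduced from the theorems; no numerical simulation is reported. Consider three pendulums on the path $1-2-3$:
$$
\dot x_1=x_2,\qquad\dot x_2=\beta u+\theta_1\sin x_1+\theta_2x_2.
$$
They are of type L. Let $\varepsilon=0$, and let all coefficients and their signs be unknown. The costs are $(s-1)^2$, $(s-10)^2$ and $(s-3)^2$, and $y_s^{(2)}=0$.

In each period of length 10, the attacker overwrites sensor 2 on $[0,4)$, downlink 2 on $[3,7)$, and every inter-agent link on $[6,10)$. It also replaces uplink 2 by a square wave. Assumption 4 holds with $\rho=0.4$ and $\kappa=4$.

Clean readings are continuous, so monitor 2 alarms. Monitors 1 and 3 stay silent by Theorem 2a). By Theorem 3, outputs 1 and 3 tend to $2$, and output 2 tends to $0$, even if these equilibria are open-loop unstable. This scenario lies outside [1], both because of the attacked channels and because the flagged agent disconnects the graph.

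The same conclusion holds for the oscillators $\dot x_1=x_2$, $\dot x_2=\beta u-\theta_1x_1^3-\theta_2x_2^3$ with $\theta_1,\theta_2>0$. They are of type A, since $V=x_2^2/2+\theta_1x_1^4/4$ satisfies $\dot V\le|\beta u|\sqrt{2V}$.

## 8 Conclusions

For the plants of Assumption 3, secure DOC is achievable under unrestricted uplink attacks and duration-limited attacks on the other channels, and the duration threshold $1/2$ is sharp in the sense of Theorem 4. The guarantees are asymptotic. We give no convergence rate or uniform transient bound, and the monitors and two of the controllers use the entire data record. Efficient implementations remain open. So does tolerance of sensor attacks for nonlinearities that are neither globally Lipschitz nor analytic, such as quadratic drag $|v|v$.

## Appendix I

**Proof of Lemma 1.** Divide $J$ into $M\ge H$ intervals of length $h=H/M\le1$, where the integer $M$ is chosen below. In one of them, say $[t_0,t_0+h]$, we have $\|e_1\|\le\eta$ on a set of measure at least $h/H$.

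For $\tau\in[0,1]$, put $\zeta_i(\tau)=h^{i-1}e_i(t_0+h\tau)$. Let $Z=\max\|\zeta\|$ and $\mu=h\Lambda Z+\eta$. Since $h^i\|\bar e_i\|\le h\|\bar\zeta_i\|$, (15) gives $\|\zeta_i'-\zeta_{i+1}\|\le\mu$.

Let $\pi$ solve $\pi_i'=\pi_{i+1}$, with $\pi_{n+1}=0$ and $\pi(0)=\zeta(0)$. Integrating from $i=n$ downwards gives $\|\zeta_i-\pi_i\|\le n\mu$. The function $\pi_1$ is a polynomial of degree less than $n$, and the other $\pi_i$ are its derivatives.

We have $\|\pi_1\|\le(n+1)\mu$ on a set of measure at least $1/H$. This set contains $n$ points at mutual distances at least $1/(2nH)$: choose them one at a time, noting that each excludes measure at most $1/(nH)$. Lagrange interpolation at these points gives $\max\|\pi\|\le C_0\mu$, with $C_0$ depending only on $n$ and $H$. Therefore
$$
Z\le(C_0+n^2)(h\Lambda Z+\eta).
$$
Choose $M$ so that $(C_0+n^2)h\Lambda\le1/2$. Then $\|e(t_0)\|\le h^{1-n}Z\le2h^{1-n}(C_0+n^2)\eta$. Finally, $\|\dot e\|\le(1+n\Lambda)\|e\|+n\eta$ on $J$. Gronwall's inequality, applied forwards and backwards from $t_0$, completes the proof. ∎

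## Appendix II

**Proof of Theorem 1 for type L.** The plant and (11) are globally Lipschitz in the state, so all trajectories exist for all time. Below, $C$ denotes constants that depend only on $n,m,K_0,L_\varphi,q^*$. Constants $C'$ may depend on the trajectory.

*Step 1: the order settles and the parameter varies slowly.* By (4) and (16), the sensor attack set satisfies
$$
|S\cap J|\le(|J|-1)/2\quad\text{whenever }|J|\ge q^*.\tag{19}
$$
Thus $(\vartheta,x)$ is a $q^*$-fit at every time, and $q_k\le q^*$. The nondecreasing sequence $q_k$ is eventually equal to some $q$. From now on $k$ is large.

We claim that $\mathrm{dist}(\vartheta_{k-1},\Theta_k(q))\to0$. Otherwise it is at least some $\delta>0$ for infinitely many $k$. For two such indices $k<k'$ we have $\vartheta_{k'-1}\in\Theta_k(q)$, so $\|\vartheta_{k-1}-\vartheta_{k'-1}\|\ge\delta$. This contradicts the compactness of $\mathcal Q_q$.

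By (10), $\delta_k:=\|\vartheta_{k+1}-\vartheta_k\|\to0$. The map (7) is uniformly continuous on compact sets and $r(k)$ converges. Hence $(x_k^e,u_k^e)$ is bounded and
$$
\|x_{k+1}^e-x_k^e\|+\|u_{k+1}^e-u_k^e\|\to0.\tag{20}
$$

*Step 2: the model contracts between updates.* Define the norm $\|e\|_*^2=e^TD_q\Pi D_qe$. On $[k,k+1]$, the vector $\zeta=D_q(\hat x^k-x_k^e)$ satisfies $\dot\zeta=\lambda_qA_0\zeta+\Delta$. Triangularity and $\lambda_q\ge1$ give $\|\Delta\|\le\sqrt nL_\varphi q\|\zeta\|$. By (8),
$$
\tfrac{d}{dt}\,\zeta^T\Pi\zeta\le-\big(\lambda_q-2\|\Pi\|\sqrt nL_\varphi q\big)\|\zeta\|^2\le-2\zeta^T\Pi\zeta.
$$
Put $b_k=\|\hat x^k(k)-x_k^e\|_*$. It follows that
$$
\begin{aligned}
\|\hat x^k(t)-x_k^e\|_*&\le\exp(k-t)\,b_k&&\text{on }[k,k+1],\\
\|u(t)-u_k^e\|&\le Cb_k&&\text{on }[k,k+1).
\end{aligned}\tag{21}
$$

*Step 3: successive fits are close.* Let $J=[k-q,k+1]$ and $\bar b_k=\max_{k-q\le l\le k}b_l$. By (21), $\|u\|\le C'(1+\bar b_k)$ a.e. on $J$. The same bound holds for $\hat x^k$. On $[k,k+1]$ this follows from (21), and on $[k-q,k]$ it follows from (9) and Gronwall's inequality applied backwards from $k$.

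Both $\hat x^k$ and $\hat x^{k+1}$ satisfy the window condition in (9) on $[k-q,k]$. Their first blocks are therefore simultaneously within $\varepsilon$ of $\xi$ on a set of measure at least $q-(q-1)=1$. Subtracting their differential equations shows that $e=\hat x^{k+1}-\hat x^k$ satisfies (15) on $J$ with
$$
\Lambda=L_\varphi q,\qquad\eta=2\varepsilon+C'\delta_k(1+\bar b_k).
$$
Lemma 1 bounds $e(k+1)$. Together with (20) and (21), this gives
$$
b_{k+1}\le\tfrac12b_k+C\varepsilon+\gamma_k(1+\bar b_k),\qquad\gamma_k\to0.\tag{22}
$$
Once $\gamma_k\le1/4$, we have $b_{k+1}\le\frac34\bar b_k+C\varepsilon+\frac14$, so $b_k$ is bounded by induction. Taking the upper limit in (22) then yields
$$
\limsup_{k\to\infty}b_k\le C\varepsilon.\tag{23}
$$
In particular, the model state and the input are bounded.

*Step 4: the plant follows.* Let $H=qq^*$ and $J=[k-H,k]$. By (20), (21) and (23),
$$
\sup_J\|u-u_k^e\|\le C\varepsilon+o(1).\tag{24}
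$$
Since $F(x_k^e,u_k^e,\vartheta_k)=0$, Gronwall's inequality applied backwards from $k$ gives $\sup_J\|\hat x^k-x_k^e\|\le C\varepsilon+o(1)$.

Split $J$ into $q^*$ windows of length $q$. By (9), $\|\xi-\hat x_1^k\|>\varepsilon$ on a subset of $J$ of measure at most $q^*(q-1)/2\le(H-1)/2$. By (19), the sensor is attacked on a subset of measure at most $(H-1)/2$. The rest of $J$ has measure at least $1$. There $\|x_1-\hat x_1^k\|\le2\varepsilon$, and hence
$$
\|x_1-r_\infty\|\le C\varepsilon+o(1).\tag{25}
$$

Let $(x^\circ,u^\circ)=(x^e,u^e)(\vartheta,r_\infty)$ be the equilibrium of the true plant. On $J$, define
$$
e_i=x_i-x_i^\circ\quad(i\le n),\qquad e_{n+1}=\beta(u_k^e-u^\circ).
$$
The last block is constant on $J$, and
$$
\dot e_n=e_{n+1}+\beta(u-u_k^e)+\big(\varphi_n(x)-\varphi_n(x^\circ)\big)\theta+d_n.
$$
By (1), (24) and (25), these $n+1$ blocks satisfy (15) with $\Lambda=L_\varphi q^*$ and $\eta=C\varepsilon+o(1)$. Lemma 1, with $n+1$ in place of $n$, gives
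$$
\sup_{[k-H,k]}\|x-x^\circ\|\le C\varepsilon+o(1).
$$
This proves the boundedness of $x$ and the stated ultimate bound. ∎

## Appendix III

**Proof of Theorem 1 for type A.** We use the following case of Frisch's theorem [20]: the ring of germs of real-analytic functions along a compact cube in Euclidean space is Noetherian. Finiteness arguments of this kind are familiar from nonlinear observability theory [21].

On each slot, (13) makes $\hat Y=Y(\hat x,\vartheta')$ satisfy
$$
\dot{\hat Y}=A_0(\hat Y-\bar r).\tag{26}
$$
Hence $u$ is, on each slot, the restriction of an analytic function on $\mathbb R$. By Assumption 3, the plant and all hypotheses have global trajectories. These are analytic in $t$ inside each slot. For fixed $t$, the map $h\mapsto\hat x(t;h)$ is analytic on $U$.

Choose $\ell_0$ such that $(\vartheta,x(0))\in U_{\ell_0}$ and the sensor is truthful on more than half of every slot with index at least $\ell_0$. The true hypothesis is always $\ell_0$-consistent. The controller's order therefore settles at some $q\le\ell_0$.

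Let $\ell\ge\ell_0$. A hypothesis that is $q$-consistent at $t_\ell$ has the true output on a subset of positive measure of each slot $\ell_0,\dots,\ell$. By analyticity it has the true output throughout these slots. It thus belongs to
$$
Z_\ell=\{h\in U_q:\hat x_1(t;h)=x_1(t)\text{ for all }t\in[t_{\ell_0-1},t_\ell]\}.
$$
Cover $U_q$ by finitely many compact cubes contained in $U$. On each cube, the functions defining $Z_\ell$ generate an increasing chain of ideals, which stabilizes by Frisch's theorem. Hence $Z_\ell=Z_{\ell_1}$ for some $\ell_1$ and all $\ell\ge\ell_1$.

Consider the hypothesis held after an update at which $\ell\ge\ell_1$ and the order has settled. It lies in every $Z_\ell$, so its output equals $x_1$ at all later times. It then agrees with $\xi$ on more than half of every later slot and is never discarded.

From that time on, (26) holds without jumps, and $\hat Y\to\mathrm{vec}(r_\infty,0,\dots,0)$. Differentiating $x_1=\hat x_1$ shows that $Y(x,\vartheta)=\hat Y$. Since $Y(\cdot,\vartheta)$ and $Y(\cdot,\vartheta')$ are diffeomorphisms, $x$ and $\hat x$ converge. By (13), so does $u$, and $x_1\to r_\infty$. ∎

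**Proof of Theorem 1 for type T.** The signal $y_r$ tends to $r_\infty$, and its first $n$ derivatives are bounded. With $z_{n+1}=0$, (14) gives
$$
\dot z_i=z_{i+1}-z_{i-1}-z_i+W_i(\theta-\hat\theta_i).
$$
The function $V=\frac12\sum_i(\|z_i\|^2+\|\theta-\hat\theta_i\|^2)$ therefore satisfies $\dot V=-\sum_i\|z_i\|^2$. Hence all $z_i$ and $\hat\theta_i$ are bounded. By induction on $i$, so are $x_i$ and $\alpha_i$, and the solution is global. Finally, $z_1$ is square integrable and has a bounded derivative, so $z_1\to0$ by Barbalat's lemma. ∎
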